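\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pl}{\parallel}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\area}{area}
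\DeclareMathOperator{\dv}{div}

\title[A one-radius theorem for surfaces]{Scalar-curvature estimation at a fixed scale:\\ a one-radius theorem for surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The scalar-curvature estimator of Hickok and Blumberg is justified by shrinking geodesic balls to points, but it is used with balls of a fixed size. We ask whether this loses information, and we show that on surfaces it does not. In particular, a complete surface on which all geodesic discs of a single radius $R$ have the same area has constant curvature. We assume only that $R$ is less than the injectivity radius and that $R^2\sup|K|$ is less than a universal constant, so the curvature $K$ may oscillate at any wavelength. On closed surfaces we also prove a sharp Gauss--Bonnet inequality for the fixed-scale estimate, show that an estimate of one sign has the sign of the Euler characteristic, and remove the bias of the estimator without shrinking the balls. The main step is to prove that the kernel $(R-d(x,y))_+^2$ is positive definite on every such surface.
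\end{abstract}

\maketitle

\section{Introduction}

A Riemannian metric on a surface $M$ assigns a distance to each pair of points and an area to each region. These two measurements are enough to detect \emph{curvature}: small discs have less area than Euclidean discs where $M$ is positively curved, and more where it is negatively curved. Write $K$ for the Gaussian curvature, $S=2K$ for the scalar curvature, and $V(x,r)$ for the area of the geodesic disc with center $x$ and radius $r$. Then
\begin{equation}\label{eq:Sr}
S_r(x):=\frac{24}{r^2}\Big(1-\frac{V(x,r)}{\pi r^2}\Big)
\end{equation}
tends to $S(x)$ as $r\to0$.

Hickok and Blumberg \cite{HB} used this fact to estimate scalar curvature from the distances between randomly sampled points. They estimate the volumes of balls with radii in an interval $[\rmin,\rmax]$ and fit a parabola to the volume ratios. If the interval is held fixed while the sample grows, then on a surface their estimator converges to
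\begin{equation}\label{eq:Somega}
S_\omega(x):=\int S_r(x)\,d\omega(r),
\end{equation}
where $\omega$ is the probability measure proportional to $r^4\,dr$ on $[\rmin,\rmax]$. Their theorems require $\rmax\to0$. In their experiments, however, $\rmax$ is large because small balls contain too few points, and they observe that the output is a smoothed version of $S$.

In this paper we ask whether the smoothing destroys information. The simplest form of the question is the following. \emph{Can a surface of nonconstant curvature have a constant estimate? For instance, can all of its discs of one radius have the same area?} There is a good reason to expect that it can. If $r|\xi|$ is a positive zero of the Bessel function $J_1$, then all discs of radius $r$ in the plane have the same mass for the nonconstant density $1+\frac12\cos(\xi\cdot x)$. One might try to hide a ripple in the metric in the same way.

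Our first main theorem says that no ripple can be hidden, whatever its wavelength. We call a radius $R>0$ \emph{admissible} for $M$ if
\[
R<\inj(M)\qquad\text{and}\qquad R^2\sup_M|K|\le\eps_0,
\]
where $\inj(M)$ is the injectivity radius and $\eps_0>0$ is a universal constant that is fixed in the proofs.

\begin{theoremA}[Theorem \ref{thm:rigidity}]
Let $M$ be a complete connected surface, let $R$ be admissible, and let $\omega$ be any probability measure on $(0,R]$. If $S_\omega$ is constant, then $M$ has constant curvature. In particular, $M$ has constant curvature if all discs of radius $R$ have the same area, and $M$ is flat if that area is $\pi R^2$.
\end{theoremA}

\begin{remark}
On closed surfaces the theorem has a two-sided quantitative form. The deviation of the estimate from a constant, measured in the Sobolev space $H^{3/2}$, is comparable to the deviation of $S$ from the corresponding constant, measured in $H^{-3/2}$ (Proposition \ref{prop:stability}). Working at a fixed scale therefore costs exactly three derivatives.
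\end{remark}

Our second main theorem is a Gauss--Bonnet theorem at a fixed scale. Let $V_\kappa(r)$, $s_r(\kappa)$, and $s_\omega(\kappa)$ denote the values of $V(x,r)$, $S_r(x)$, and $S_\omega(x)$ on the simply connected surface of constant Gaussian curvature $\kappa$.

\begin{theoremB}[Theorem \ref{thm:GB}]
Let $M$, $R$, and $\omega$ be as in Theorem A. Suppose that $M$ is closed and that its curvature is not constant, and set $\kappa=2\pi\chi(M)/\area(M)$. Then
\[
\frac1{\area(M)}\int_MS_\omega\,dA\;<\;s_\omega(\kappa)\;<\;\max_MS_\omega .
\]
In particular, the average disc of radius $R$ has area greater than $V_\kappa(R)$, and some disc of radius $R$ has area less than $V_\kappa(R)$.
\end{theoremB}

The main limitation of these results is the constant $\eps_0$. We do not compute it, and we do not claim that the radii in the experiments of \cite{HB} are admissible. Some bound of this kind is necessary in Theorem B (Remark \ref{rmk:katok}). We do not know whether one is necessary in Theorem A.

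\subsection*{Applications}
Hickok and Blumberg suggest using the sign of the estimate to choose between spherical and hyperbolic models of a data set. Theorem B justifies this rule for closed surfaces at every admissible scale: an estimate that is positive everywhere forces $\chi(M)>0$, and one that is negative everywhere forces $\chi(M)<0$ (Corollary \ref{cor:sign}). In dimension four, the sign can be misleading at every scale (Remark \ref{rmk:K3}).

They also identify the smoothing of variable curvature as the main weakness of their method. We show that on a closed surface it can be undone by solving one linear system, whose matrix is built from the same distances and density estimates. The result is consistent with $\rmax$ held fixed (Theorem \ref{thm:convergence}).

Finally, our proof shows that $(R-d(x,y))_+^\nu$ is a strictly positive definite kernel for all admissible $R$ and all $\nu\ge2$ (Corollary \ref{cor:pd}). This provides compactly supported covariance functions of the geodesic distance $d$ on surfaces that have no symmetry.

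\subsection*{Related Work}
We know of no earlier work that derives constant curvature from the constancy of disc areas at one radius. Gray and Vanhecke \cite{GV} asked whether the volumes of \emph{all} small balls characterize flat space; for surfaces this is immediate from \eqref{eq:Sr}. Lytchak and Stadler \cite{LS} characterized lower curvature bounds on metric surfaces by the Bishop--Gromov inequality, which also involves arbitrarily small radii. In the linear problem of recovering a function on the plane from its integrals over discs, one radius never suffices, although two suitable radii do \cite{Zalcman}.

The closest result to Theorem B is due to Chodosh and Vikman \cite{CV}, who proved the two-dimensional case of Gromov's generalized Geroch conjecture (see \cite{Guth}) and of its hyperbolic analogue. For a closed oriented surface of positive genus and every $r>0$, they show that the largest disc of radius $r$ in the universal cover has area at least $V_\kappa(r)$. They need no bound on the curvature, and their theorem already shows that $S_r>0$ forces $\chi(M)>0$. Theorem B is confined to admissible radii. In that range it bounds the average disc with respect to area, includes the sphere, and supplies the opposite inequality for the smallest disc. Kwong \cite{Kwong} bounded average ball volumes from above under a lower bound on Ricci curvature. Wang and Wang \cite{WW} wrote the volume of a ball, up to a quadratic error, as a radial average of scalar curvature. On surfaces there is an exact formula of this type (Lemma \ref{lem:exact}), which is an integrated form of the classical Gauss--Bonnet formula for discs.

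Truncated powers were shown to be positive definite on Euclidean spaces by Askey \cite{Askey}; see \cite{Gneiting} for spheres. On a fixed smooth compact manifold, kernels with a conical singularity on the diagonal can be inverted at small scales by pseudodifferential methods, as in \cite{GGL}. The resulting threshold depends on higher derivatives of the metric. Such a threshold is of no use for Theorem A, which is trivial if $R$ may be taken small in terms of the particular metric. To avoid derivatives of $K$, we combine the Darboux equation for circular means \cite{John} with an integral identity in the spirit of those of Mukhometov and Pestov in geodesic tomography (see \cite{PSU}). For noncompact surfaces we use exponential weights, following Combes and Thomas \cite{CT}.

\subsection*{Organization}
Section \ref{sec:background} fixes notation. Section \ref{sec:formula} expresses the fixed-scale estimate as an integral operator applied to $S$, and Section \ref{sec:positivity} shows that this operator is positive. We prove Theorem A in Section \ref{sec:rigidity} and Theorem B in Section \ref{sec:GB}. Section \ref{sec:convergence} treats the corrected estimator. The analytic lemmas are proved in the Appendix.

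\section{Background}\label{sec:background}

We refer to \cite{Petersen} for Riemannian geometry. Throughout, $M$ is a smooth, complete, connected surface without boundary. Let $\varphi_t$ be the geodesic flow on the unit tangent bundle $UM$. It preserves the \emph{Liouville measure} $d\mu=d\theta\,dA$. We regard functions on $M$ as functions on $UM$ that depend only on the base point. For $v\in UM$, let $j(v,t)$ solve the \emph{Jacobi equation}
\[
j''+K(\varphi_tv)\,j=0,\qquad j(v,0)=0,\quad j'(v,0)=1 .
\]
Below the injectivity radius, the area element in polar coordinates is $j\,dt\,d\theta$. When $K\equiv\kappa$, we denote the solution by $\sn_\kappa(t)$. We put $\sigma_\kappa(t):=\int_0^t\sn_\kappa$, and we set both functions equal to zero for $t<0$. Thus $V_\kappa=2\pi\sigma_\kappa$ and $\sigma_0(t)=t_+^2/2$. In the range $|\kappa|r^2\le1$, the quantity $s_r(\kappa)$ is continuous and strictly increasing in $\kappa$, and $|s_r(\kappa)|\le3|\kappa|$.

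Let $\ip{\cdot}{\cdot}$ be the inner product of real $L^2(M)$. Because $M$ is complete, the Laplacian $\Delta=\dv\nabla$ is essentially self-adjoint on $C_c^\infty(M)$, so $(1-\Delta)C_c^\infty(M)$ is dense in $L^2(M)$. Let $\Lambda:=\sqrt{-\Delta}$. The \emph{Sobolev norms at scale $r$} are
\[
\|f\|_{s,r}:=\|(1+r^2\Lambda^2)^{s/2}f\|_{L^2},\qquad \|f\|_s:=\|f\|_{s,1}.
\]
We use one standard case of complex interpolation: for a bilinear form $B$ on $C_c^\infty(M)$,
\begin{equation}\label{eq:interp}
|B(f,g)|\le\min\{\|f\|_1\|g\|_0,\ \|f\|_0\|g\|_1\}\ \text{ for all }f,g
\quad\Longrightarrow\quad |B(f,f)|\le\|f\|_{1/2}^2 .
\end{equation}
Except in Section \ref{sec:convergence}, the letters $c$ and $C$ denote positive universal constants, which may change from line to line. They are unaffected when we decrease $\eps_0$, as we do finitely many times.

\section{The estimator at a fixed scale}\label{sec:formula}

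\subsection{The large-sample limit}
Let $M$ be closed, and let $x_1,\dots,x_N$ be independent samples from a continuous density $\rho>0$. Let $\hat d_{il}$ and $\hat\rho_l$ be estimates of $d(x_i,x_l)$ and $\rho(x_l)$. Hickok and Blumberg estimate $V(x_i,r)$ by
\[
\hat V_i(r):=\frac1{N-1}\sum_{l\ne i}\frac{\mathbf 1\{\hat d_{il}\le r\}}{\hat\rho_l}
\]
and fit a curve $1-\hat S_ir^2/24$ to $\hat V_i(r)/(\pi r^2)$ by least squares on $[\rmin,\rmax]$. We evaluate the integral in this fit exactly, whereas they use a Riemann sum. With $d\omega\propto r^4\,dr$ on $[\rmin,\rmax]$, the result is
\begin{equation}\label{eq:Shat}
\hat S_i=\int\frac{24}{r^2}\,d\omega(r)-\frac1{N-1}\sum_{l\ne i}\frac{p(\hat d_{il})}{\hat\rho_l},
\qquad p(t):=\frac{24}\pi\int_{r\ge t}\frac{d\omega(r)}{r^4}.
\end{equation}
If the distances and densities are exact, then conditionally on $x_i$ this is an average of independent bounded random variables with mean $S_\omega(x_i)$. This explains \eqref{eq:Somega}.

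\subsection{Two exact formulas}
Let $\sigma_\kappa*\sn_\kappa$ denote convolution on $\bR$. We define two symmetric integral operators by
\begin{align*}
\cA_{r,\kappa}h(x)&:=\frac{12}{\pi r^4}\int_M\sigma_\kappa\big(r-d(x,y)\big)\,h(y)\,dA(y),\\
\cB_{r,\kappa}h(x)&:=\frac{6}{\pi r^6}\int_M(\sigma_\kappa*\sn_\kappa)\big(r-d(x,y)\big)\,h(y)\,dA(y).
\end{align*}
For $\kappa=0$, their kernels are $6(r-d)_+^2/(\pi r^4)$ and $(r-d)_+^4/(4\pi r^6)$.

\begin{lemma}\label{lem:exact}
Let $r<\inj(M)$, let $|\kappa|r^2\le1$, and let $h=S-2\kappa$. Then
\begin{equation}\label{eq:exactA}
S_r-s_r(\kappa)=\cA_{r,\kappa}h .
\end{equation}
If $M$ is closed and $\int_Mh\,dA=0$, then also
\begin{equation}\label{eq:exactB}
\int_M\big(s_r(\kappa)-S_r\big)\,dA=r^2\ip{\cB_{r,\kappa}h}{h}.
\end{equation}
\end{lemma}

\begin{proof}
Integrating the Jacobi equation in polar coordinates gives $\partial_t^2V(x,t)=2\pi-\int_{d(x,\cdot)\le t}K\,dA$. Therefore $W(t):=V_\kappa(t)-V(x,t)$ satisfies
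\[
W''+\kappa W=\frac12\int_{d(x,\cdot)\le t}h\,dA,\qquad W(0)=W'(0)=0 .
\]
Variation of parameters yields
\begin{equation}\label{eq:W}
V_\kappa(t)-V(x,t)=\frac12\int_M\sigma_\kappa\big(t-d(x,y)\big)\,h(y)\,dA(y),
\end{equation}
which is \eqref{eq:exactA} when $t=r$. By the $t$-derivative of \eqref{eq:W},
\[
\cA_{r,\kappa}1(x)=\frac{12}{\pi r^4}\int_0^r\sigma_\kappa(r-t)\,\partial_tV(x,t)\,dt=\text{constant}-r^2\,\cB_{r,\kappa}h(x).
\]
Pairing this with $h$ proves \eqref{eq:exactB}, because $\ip{\cA_{r,\kappa}1}{h}=\int_M\cA_{r,\kappa}h\,dA$.
\end{proof}

The operators in Lemma \ref{lem:exact} depend on the unknown metric. We will not linearize this dependence. Instead, we prove that the operators are positive for all metrics at once.

\section{Positivity}\label{sec:positivity}

In the Euclidean plane, $\cA_{1,0}$ is a Fourier multiplier that is comparable to $(1+|\xi|^2)^{-3/2}$. Its spectrum accumulates at zero, so a perturbation that is small in operator norm can destroy its positivity. We need the effect of curvature to be small relative to $|\xi|^{-3}$ at every frequency, even though a bound on $K$ controls only two derivatives of the distance function. Lemma \ref{lem:comparison} provides such an estimate. Its proof differentiates Jacobi fields only along their own geodesics.

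\begin{theorem}[Positivity]\label{thm:positivity}
There are universal constants $\eps_0,\beta_0,c,C>0$ with the following property. Suppose that $r$ is admissible, $|\kappa|r^2\le\eps_0$, and $h\in L^2(M)$. Then
\begin{enumerate}
\item both $\ip{\cA_{r,\kappa}h}{h}$ and $\ip{\cB_{r,\kappa}h}{h}$ lie between $c\|h\|_{-3/2,r}^2$ and $C\|h\|_{-3/2,r}^2$, and
\item $\ip{e^{\psi}\cA_{r,\kappa}(e^{-\psi}h)}{h}\ge c\|h\|_{-3/2,r}^2$ for every smooth $\psi$ with $r|\nabla\psi|+r^2|\Delta\psi|\le\beta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We rescale so that $r=1$. We may assume that $M$ is oriented, because pulling back to the orientation cover commutes with all of the operators involved and multiplies all norms by $\sqrt2$. Up to positive constant factors, the two kernels have the form $k(d(x,y))$, where $k(1)=k'(1)=0$ and
\[
\|k-(1-t)^\nu\|_{C^4[0,1]}\le C\eps_0
\]
for $\nu=2$ or $\nu=4$. By Lemma \ref{lem:euclid}, the Euclidean Fourier transform $\hat k(\lambda)$ lies between $c(1+\lambda^2)^{-3/2}$ and $C(1+\lambda^2)^{-3/2}$ when $\eps_0$ is small. By Lemma \ref{lem:comparison}, the quadratic form of the kernel differs from $\ip{\hat k(\Lambda)h}{h}$ by at most $C\eps_0\|h\|_{-3/2}^2$. This proves (1). By Lemma \ref{lem:weights}, conjugation by $e^\psi$ changes the form by at most $C\beta_0\|h\|_{-3/2}^2$, which proves (2).
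\end{proof}

\begin{corollary}\label{cor:pd}
If $r$ is admissible, then for all $x_1,\dots,x_m\in M$, all $u\in\bR^m$, and all $f\in C_c^\infty(M)$,
\begin{equation}\label{eq:rkhs}
\Big(\sum_iu_if(x_i)\Big)^2\le C\|f\|_{3/2,r}^2\sum_{i,l}u_iu_l\,\frac{(r-d(x_i,x_l))_+^2}{r^4}.
\end{equation}
Consequently, $(R-d(x,y))_+^\nu$ is strictly positive definite if $R$ is admissible and $\nu\ge2$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:positivity} gives $\ip fh^2\le C\|f\|_{3/2,r}^2\ip{\cA_{r,0}h}{h}$. Both $f$ and the kernel are continuous, so we obtain \eqref{eq:rkhs} by letting $h$ run through mollifications of $\sum_iu_i\delta_{x_i}$. For distinct points we can choose $f$ with $f(x_i)=u_i$, which settles the case $\nu=2$. For $\nu>2$, the function $(R-t)_+^\nu$ is a positive multiple of $\int_0^R(R-r)^{\nu-3}(r-t)_+^2\,dr$, and every $r\le R$ is admissible.
\end{proof}

\section{Rigidity}\label{sec:rigidity}

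A constant estimate places $S$ minus a constant in the kernel of an average of the operators $\cA_{r,\kappa}$. On a closed surface, Theorem A therefore follows directly from positivity. On a noncompact surface the curvature need not be square integrable, and we use the following result of Shi, in the form given by Tam \cite{Tam}. If $M$ is complete and noncompact, $|K|\le1$, and $o\in M$, then there is a smooth function $\zeta\ge d(o,\cdot)$ with $|\nabla\zeta|+|\nabla^2\zeta|\le C$, where $C$ is universal.

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $R$ be admissible, and let $\omega$ be a probability measure on $(0,R]$. If $S_\omega$ is constant, then $K\equiv\kappa$, where $\kappa$ is the unique number with $|\kappa|R^2\le\eps_0$ and $s_\omega(\kappa)=S_\omega$.
\end{theorem}

\begin{proof}
We rescale so that $R=1$. Sturm comparison gives $\sn_{\eps_0}\le j\le\sn_{-\eps_0}$ on $[0,1]$, so $s_\omega(-\eps_0)\le S_\omega\le s_\omega(\eps_0)$. Hence $\kappa$ exists and is unique. The function $h:=S-2\kappa$ is bounded, and by \eqref{eq:exactA},
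\begin{equation}\label{eq:null}
\int\cA_{r,\kappa}h\,d\omega(r)=0 .
\end{equation}

Let $\psi=0$ if $M$ is closed, and let $\psi=-\sqrt{\eps_0}\,\zeta$ otherwise. For small $\eps_0$ we have $|\nabla\psi|+|\Delta\psi|\le\beta_0$, so part (2) of Theorem \ref{thm:positivity} applies at every $r\le1$. By Bishop's inequality, $V(o,t)\le2\pi\eps_0^{-1}e^{\sqrt{\eps_0}\,t}$ for all $t$. Thus $e^{2\psi}$ is integrable and $g:=e^\psi h$ belongs to $L^2(M)$. The functions $\cA_{r,\kappa}h$ are bounded uniformly in $r$, so we may integrate \eqref{eq:null} against $e^{2\psi}h$ and apply Fubini's theorem:
\[
0=\int\ip{e^\psi\cA_{r,\kappa}(e^{-\psi}g)}{g}\,d\omega(r)\ge c\int\|g\|_{-3/2,r}^2\,d\omega(r).
\]
Therefore $g=0$, which means that $K\equiv\kappa$.
\end{proof}

\begin{proposition}[Stability]\label{prop:stability}
Let $M$ be closed, let $R$ be admissible, and let $|\kappa|R^2\le\eps_0$. Suppose that $\omega$ is either the point mass at $R$ or proportional to $r^4\,dr$ on an interval $[\rmin,R]$. Then
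\[
c\,\|S-2\kappa\|_{-3/2,R}\le\|S_\omega-s_\omega(\kappa)\|_{3/2,R}\le C\,\|S-2\kappa\|_{-3/2,R}.
\]
\end{proposition}

\begin{proof}
For $r\le R$ we have $\|h\|_{-3/2,R}^2\le\|h\|_{-3/2,r}^2\le(R/r)^3\|h\|_{-3/2,R}^2$, and $\int(R/r)^3\,d\omega\le5/2$. By Theorem \ref{thm:positivity}, the quadratic form of $\cA:=\int\cA_{r,\kappa}\,d\omega(r)$ is comparable to $\|\cdot\|_{-3/2,R}^2$. The Cauchy--Schwarz inequality for this form gives $\|\cA h\|_{3/2,R}\le C\|h\|_{-3/2,R}$ by duality. Conversely,
\[
c\|h\|_{-3/2,R}^2\le\ip{\cA h}{h}\le\|\cA h\|_{3/2,R}\|h\|_{-3/2,R}.
\]
Now take $h=S-2\kappa$ and use \eqref{eq:exactA}.
\end{proof}

\section{The sign of the estimate}\label{sec:GB}

Equation \eqref{eq:exactB} expresses the error in the Gauss--Bonnet formula at scale $r$ as a quadratic form in the curvature. The lower bound on this form gives one inequality of Theorem B, and the upper bound gives the other.

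\begin{theorem}\label{thm:GB}
Let $M$ be closed with nonconstant curvature, let $R$ be admissible, and let $\omega$ be a probability measure on $(0,R]$. Set $\kappa=2\pi\chi(M)/\area(M)$ and $D=S_\omega-s_\omega(\kappa)$. Then
\[
0<-\int_MD\,dA\le\frac12\int_M|D|\,dA .
\]
In particular, $D$ has negative mean and is positive somewhere.
\end{theorem}

\begin{proof}
We rescale so that $R=1$. By the Gauss--Bonnet theorem, $\kappa$ is the mean of $K$. Thus $|\kappa|\le\eps_0$, and $h:=S-2\kappa$ is a nonzero function with mean zero and $|h|\le4\eps_0$. By \eqref{eq:exactB} and Theorem \ref{thm:positivity},
\[
-\int_MD\,dA=\int r^2\ip{\cB_{r,\kappa}h}{h}\,d\omega(r)>0 .
\]
The same theorem gives $\ip{\cB_{r,\kappa}h}{h}\le C\ip{\cA_{r,\kappa}h}{h}$. Using \eqref{eq:exactA}, we obtain
\[
-\int_MD\,dA\le C\int\ip{\cA_{r,\kappa}h}{h}\,d\omega(r)=C\ip Dh\le4C\eps_0\int_M|D|\,dA .
\]
It remains to take $\eps_0\le1/(8C)$.
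\end{proof}

\begin{corollary}\label{cor:sign}
Let $M$ be closed and not flat, and let $R$ and $\omega$ be as above. If $\int_MS_\omega\,dA\ge0$, then $\chi(M)>0$. If $S_\omega\le0$ everywhere, then $\chi(M)<0$.
\end{corollary}

\begin{proof}
The number $s_\omega(\kappa)$ has the sign of $\chi(M)$. If the curvature is constant, then $S_\omega\equiv s_\omega(\kappa)\ne0$. Otherwise Theorem \ref{thm:GB} applies.
\end{proof}

\begin{remark}\label{rmk:katok}
The condition $R<\inj(M)$ alone does not suffice for Theorem B. Take a closed surface of nonconstant negative curvature. By a theorem of Katok \cite{Katok}, the exponential growth rate of discs in its universal cover is strictly greater than $\sqrt{-\kappa}$. For large $R$, every disc of radius $R$ in the universal cover therefore has area greater than $V_\kappa(R)$. Because surface groups are residually finite, some finite cover has injectivity radius greater than $R$. On that cover, $S_R<s_R(\kappa)$ everywhere.
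\end{remark}

\begin{remark}\label{rmk:K3}
Consider a Ricci-flat metric on the four-dimensional K3 manifold. It is analytic and not flat, so by the equality case of Bishop's inequality every ball has less than Euclidean volume. The large-sample limit of the estimator of \cite{HB} is thus positive at every point and every scale. However, this manifold carries no metric of positive scalar curvature. (See \cite{Besse} for these facts.)
\end{remark}

\section{Convergence}\label{sec:convergence}

We return to the setting of \eqref{eq:Shat}, with $\rmin<\rmax$ fixed and $\rmax$ admissible. Taking $\kappa=0$ in \eqref{eq:exactA} shows that
\begin{equation}\label{eq:integral}
S_\omega(x)=\int_Ma(d(x,y))\,S(y)\,dA(y),\qquad a(t):=\frac6\pi\int\frac{(r-t)_+^2}{r^4}\,d\omega(r).
\end{equation}
For example, $a(t)=10(\rmax-t)_+^3/(\pi\rmax^5)$ when $\rmin=0$. We discretize this equation by the matrix $\hat A_{il}:=a(\hat d_{il})/(N\hat\rho_l)$ and solve it with the usual ridge regularization. In this section, constants may depend on $M$, $\rho$, $\rmin$, and $\rmax$.

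\begin{theorem}\label{thm:convergence}
Suppose that $|\hat d_{il}-d(x_i,x_l)|\le\delta$ and $|\hat\rho_l-\rho(x_l)|\le\eta$ for all $i$ and $l$, and let $\tau:=N^{-1/2}+\delta+\eta$. If $\tau$ is sufficiently small, then $\tilde S:=(\hat A+\tau^{2/3}I)^{-1}\hat S$ is well defined and
\[
\E\Big[\frac1N\sum_{i=1}^N\big(\tilde S_i-S(x_i)\big)^2\Big]\le C\tau^{2/3}.
\]
\end{theorem}

\begin{proof}
Equip $\bR^N$ with the inner product $(u,u')=\sum_iu_iu_i'/(N\rho(x_i))$, whose norm $|\cdot|$ is comparable to the root mean square. Let $s_i:=S(x_i)$, let $\alpha:=\tau^{2/3}$, and let $A$ be the matrix $\hat A$ formed with exact distances and densities. The matrix $A$ is self-adjoint, and it is nonnegative by Corollary \ref{cor:pd}. Integrating \eqref{eq:rkhs} against $\omega$, with $f=S$, gives $(s,u)^2\le C(Au,u)$ for all $u$. For $u:=(A+\alpha)^{-1}s$, it follows that
\[
\alpha|u|^2=(s,u)-(Au,u)\le C .
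\]

Because $a$ is Lipschitz, the entries of $\hat A-A$ are at most $C\tau/N$ in absolute value, so $\|\hat A-A\|\le C\tau\le\alpha/2$ for small $\tau$. A Neumann series then gives $(\hat A+\alpha)^{-1}=L(A+\alpha)^{-1}$ with $\|L\|\le2$.

Let $\xi:=\hat S-\hat As$. Because $p$ and $a$ are Lipschitz, using exact distances and densities changes each $\xi_i$ by at most $C\tau$. Conditionally on $x_i$, the exact version of $\xi_i$ is within $C/N$ of an average of $N-1$ independent bounded random variables, and these have mean zero by \eqref{eq:integral}. Hence $\E|\xi|^2\le C\tau^2$. Finally,
\[
|\tilde S-s|=|(\hat A+\alpha)^{-1}(\xi-\alpha s)|\le2|\xi|/\alpha+2\alpha|u|\le2|\xi|/\alpha+C\sqrt\alpha .
\]
Squaring and taking expectations completes the proof.
\end{proof}

We do not claim that this rate is optimal. The point is that the error tends to zero while $\rmax$ stays fixed.

\section{Conclusions}

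We showed that the areas of discs of one admissible radius decide whether a surface has constant curvature, and that they constrain the sign of its Euler characteristic in both directions. At such scales the estimator of Hickok and Blumberg blurs the curvature by an injective positive operator, which can be inverted using the data.

Several questions remain. The most natural is whether Theorem A holds for every $R<\inj(M)$, and the same can be asked of the first inequality in Theorem B. One can also replace areas of discs by lengths of circles. The relevant kernel is then $(R-d)_+$, which is not positive definite even in the plane, so there may be surfaces of nonconstant curvature on which all circles of one small radius have equal length. Lastly, Lemma \ref{lem:exact} is special to surfaces. In higher dimensions the volume of a ball depends at second order on the whole curvature tensor, and we do not expect constant ball volumes at one radius to force constant scalar curvature.

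\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

This appendix contains the estimates behind Theorem \ref{thm:positivity}. We assume that $M$ is oriented, that $\inj(M)>1$, and that $|K|\le\eps$, where $\eps$ is smaller than a universal constant. The letter $f$ denotes a function in $C_c^\infty(M)$.

A \emph{profile} is a function $k\in C^\infty[0,1]$ with $k(1)=k'(1)=0$, extended by zero to $t>1$. For a profile $k$, we write
\[
P:=-k',\qquad\cK h(x):=\int_Mk(d(x,y))\,h(y)\,dA(y),\qquad\hat k(\lambda):=2\pi\int_0^1k(t)J_0(\lambda t)\,t\,dt .
\]
Thus $\hat k(|\xi|)$ is the Fourier transform of $k(|x|)$ on $\bR^2$.

\begin{lemma}\label{lem:euclid}
Every profile satisfies $|\hat k(\lambda)|\le C\|k\|_{C^3}(1+\lambda^2)^{-3/2}$. The profiles $(1-t)^2$ and $(1-t)^4$ also satisfy $\hat k(\lambda)\ge c(1+\lambda^2)^{-3/2}$.
\end{lemma}

\begin{proof}
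Let $k_2=(1-t)^2$. The Fourier transform of $k_2(|x|)$ on $\bR^3$, at a frequency of norm $z$, is
\[
\Theta(z)=\frac{4\pi}z\int_0^1t(1-t)^2\sin(zt)\,dt=8\pi\,\frac{z(2+\cos z)-3\sin z}{z^5}.
\]
The numerator is positive for $z>0$, because $z-3\sin z/(2+\cos z)$ has derivative $(1-\cos z)^2/(2+\cos z)^2$. Since $\Theta(0)>0$, it follows that $\Theta(z)$ is comparable to $(1+z^2)^{-2}$. Restricting to a plane, we find that
\[
\hat k_2(\lambda)=\frac1{2\pi}\int_\bR\Theta\big(\sqrt{\lambda^2+z^2}\big)\,dz
\]
is comparable to $(1+\lambda^2)^{-3/2}$. For any profile, Taylor's formula at $t=1$ gives
\[
\hat k(\lambda)=\frac12k''(1)\,\hat k_2(\lambda)-\frac12\int_0^1k'''(r)\,r^4\,\hat k_2(r\lambda)\,dr .
\]
The remaining claims follow because $1\le(1+\lambda^2)/(1+r^2\lambda^2)\le r^{-2}$, and because $k''(1)=0$ and $-k'''(r)=24(1-r)$ when $k=(1-t)^4$.
\end{proof}

A pair $(v,t)\in UM\times[0,1]$ describes a geodesic segment. Let $\mathcal X$ be the generator of $\varphi_t$. The commuting vector fields
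\[
D_0:=\mathcal X-\partial_t,\qquad D_1:=\partial_t
\]
slide the initial point and the final point, respectively, along the geodesic while the other endpoint stays fixed. For a smooth function $b(v,t)$, we set
\[
\tn b:=\sup\big(|b|+|D_0b|+|D_1b|+|D_0D_1b|\big).
\]
By the product rule, $\tn{b_1b_2}\le C\tn{b_1}\,\tn{b_2}$.

\begin{lemma}\label{lem:jacobi}
We have $|j-t|\le C\eps t^3$, $|j'-1|\le C\eps t^2$, and $\tn{j-t}+\tn{j/t-1}\le C\eps$.
\end{lemma}

\begin{proof}
The function $j_*:=-D_0j$ is the solution of the Jacobi equation with $j_*(v,0)=1$ and $j_*'(v,0)=0$. The integral form of that equation gives
\[
|j-t|\le C\eps t^3,\qquad|j'-1|+|j_*-1|\le C\eps t^2,\qquad|j_*'|\le C\eps t .
\]
These are bounds for $j-t$ and its derivatives $D_1(j-t)=j'-1$, $D_0(j-t)=1-j_*$, and $D_0D_1(j-t)=-j_*'$. The bound for $(j-t)/t$ follows from the quotient rule, since $D_1t=-D_0t=1$.
\end{proof}

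For $F,G\in C_c^\infty(UM)$, we define
\begin{gather*}
[F,G]_b:=\int_0^1\!\!\int_{UM}b(v,t)\,F(v)\,G(\varphi_tv)\,d\mu\,dt,\\
F^\sharp(v,t):=\int_0^tF(\varphi_sv)\,ds,\qquad|F|_*^2:=\int_0^1\!\!\int_{UM}(F^\sharp)^2\,d\mu\,dt .
\end{gather*}
Let $v^\perp$ be the rotation of $v$ by $\pi/2$. For a vector field $Y$, let $Y_\pl(v)$ and $Y_\perp(v)$ be its components along $v$ and $v^\perp$. We abbreviate $f_\pl:=(\nabla f)_\pl=\mathcal Xf$ and $f_\perp:=(\nabla f)_\perp$. Note that $|F|_*\le\|F\|_{L^2}$, and that $|f_\pl|_*\le C\|f\|_0$ because $f_\pl^\sharp=f\circ\varphi_t-f$.

\begin{lemma}\label{lem:bracket}
Let $b$ be smooth with $\tn b<\infty$. Then
\begin{enumerate}
\item $|[F,G]_b|\le C\tn b\min\{\|F\|_{L^2}|G|_*,\ |F|_*\|G\|_{L^2}\}$,
\item $|[f_\pl,f_\pl]_b|\le C\tn b\,\|f\|_{1/2}^2$, and
\item $|[F,F]_b|\le C\tn b\,|F|_*^2$ if $b(\cdot,1)=0$. Moreover, $[F,F]_{(1-t)^2}=|F|_*^2$.
\end{enumerate}
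\end{lemma}

\begin{proof}
From $F^\sharp(v,1)=F^\sharp(v,t)+F^\sharp(\varphi_tv,1-t)$ we obtain $\|F^\sharp(\cdot,1)\|_{L^2}\le2|F|_*$. We have $D_1F^\sharp=F\circ\varphi_t$ and $D_0F^\sharp=-F$, whereas $D_1F=0$ and $D_0(G\circ\varphi_t)=0$. Because $\mu$ is invariant, integration by parts gives
\begin{align*}
[F,G]_b&=\int_{t=1}bFG^\sharp\,d\mu-\iint(D_1b)FG^\sharp\,d\mu\,dt\\
&=\int_{t=1}bF^\sharp(G\circ\varphi_1)\,d\mu+\iint(D_0b)F^\sharp(G\circ\varphi_t)\,d\mu\,dt .
\end{align*}
This proves (1). Statement (2) follows from (1) and \eqref{eq:interp}.

For (3), let $\Phi:=\frac12(F^\sharp)^2$. Then $D_1D_0\Phi=-F\cdot(F\circ\varphi_t)$, and both $\Phi$ and $D_0\Phi$ vanish at $t=0$. If $b(\cdot,1)=0$, two integrations by parts yield
\[
[F,F]_b=\iint(D_1b)(D_0\Phi)\,d\mu\,dt=-\iint(D_0D_1b)\,\Phi\,d\mu\,dt-\int_{t=1}(D_1b)\,\Phi\,d\mu .
\]
Both assertions of (3) follow.
\end{proof}

\begin{lemma}\label{lem:parts}
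Let $k$ be a profile. For smooth compactly supported functions $u,w$ and vector fields $Y,Z$,
\begin{equation}\label{eq:parts}
\begin{split}
\ip{\cK(u-\dv Y)}{w-\dv Z}={}&[u,w]_{kj}+[Y_\pl,w]_{Pj}-[u,Z_\pl]_{Pj}\\
&+[Y_\pl,Z_\pl]_{P'j}+[Y_\perp,Z_\perp]_P .
\end{split}
\end{equation}
Moreover, if $Q(t):=\int_t^1P(s)\,ds/s$, then
\begin{equation}\label{eq:swap}
[f_\perp,f_\perp]_{Pj/t}=[f_\pl,f_\pl]_Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ and $y$ be the endpoints of the segment $(v,t)$, so that $dA(x)\,dA(y)=j\,d\mu\,dt$. Let $Y$ act on $x$ and $Z$ on $y$. Then
\[
Yd=-Y_\pl(v),\qquad Zd=Z_\pl(\varphi_tv),\qquad YZd=-\frac{Y_\perp(v)Z_\perp(\varphi_tv)}{j(v,t)}.
\]
The first two formulas are the first variation of length. For the third, the normal Jacobi field $W$ with $W(0)=Y_\perp(v)$ and $W(t)=0$ has $W'(t)=-Y_\perp(v)/j(v,t)$, because its Wronskian with $j$ is constant. Hence
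\[
Yk(d)=PY_\pl,\qquad Zk(d)=-PZ_\pl,\qquad YZk(d)=P'Y_\pl Z_\pl+PY_\perp Z_\perp/j .
\]
We obtain \eqref{eq:parts} by integrating by parts over $\{t_0<d<1\}$ and letting $t_0\to0$. There are no boundary terms at $d=1$, and those at $d=t_0$ are bounded by a multiple of $t_0(|k(t_0)|+|k'(t_0)|)$.

The same argument applies to $\tilde k(t):=\int_t^1Q$. Indeed, $\tilde k(1)=\tilde k'(1)=0$, the function $Q$ has at most a logarithmic singularity at $0$, and $Q'j=-Pj/t$ is bounded. We apply \eqref{eq:parts} to $\tilde k$ with $u=w=0$ and $Y=Z=(\nabla f)^\perp$. This field is divergence free, with $Y_\pl=-f_\perp$ and $Y_\perp=f_\pl$, so the result is \eqref{eq:swap}.
\end{proof}

Equation \eqref{eq:swap} trades derivatives across geodesics for derivatives along them. The latter can be computed from circular means, which we now compare with their Euclidean counterparts.

\begin{lemma}\label{lem:means}
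Let $U\in C^2(0,1]$ satisfy $|U(1)|+t|U'(t)|+t^2|U''(t)|\le1$. Define
\[
e(t):=\int_{UM}f\cdot(f\circ\varphi_t)\,d\mu-2\pi\ip{J_0(t\Lambda)f}{f},\qquad
m_U(\lambda):=-2\pi\int_0^1U(t)\,\partial_t^2\big(J_0(\lambda t)\big)\,dt .
\]
Then $|e(t)|\le C\eps t^2\|f\|_0^2$ for $0\le t\le1$, and
\[
\big|[f_\pl,f_\pl]_U-\ip{m_U(\Lambda)f}{f}\big|\le C\eps\|f\|_{1/2}^2 .
\]
\end{lemma}

\begin{proof}
Let $M_t[b]f(x):=\int_{U_xM}b(v,t)f(\varphi_tv)\,d\theta$. By invariance of $\mu$, this operator has norm at most $2\pi\sup|b(\cdot,t)|$ on $L^2(M)$. Let $T_tf(x)$ be the integral of $f$ over the disc of radius $t$ about $x$, so that $T_t'=M_t[j]$. The operators $T_t$ and $M_t[1]$ are symmetric, the latter by the substitution $v\mapsto-\varphi_tv$. Green's formula on the disc reads $T_t\Delta f=T_t''f-M_t[j']f$. Taking adjoints, we obtain a perturbed Darboux equation:
\[
T_t''f-\frac1tT_t'f+\Lambda^2T_tf=E_tf,\qquad E_t:=M_t[j'-j/t]^* .
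\]
By Lemma \ref{lem:jacobi}, $\|E_t\|\le C\eps t^2$. The operators $T_t^0:=2\pi\int_0^tsJ_0(s\Lambda)\,ds$ satisfy the same equation with zero on the right.

Let $u(t):=(T_t-T_t^0)f$ and $\mathcal E^2:=\|u'\|_0^2+\|\Lambda u\|_0^2$. Pairing the equation for $u$ with $u'$ gives
\[
\tfrac12(\mathcal E^2)'\le\mathcal E^2/t+C\eps t^2\|f\|_0\,\mathcal E ,
\]
so $(\mathcal E/t)'\le C\eps t\|f\|_0$ almost everywhere. Because $f$ is smooth, $\mathcal E/t\to0$ as $t\to0$. Therefore
\begin{equation}\label{eq:energy}
\|u'(t)\|_0+\|\Lambda u(t)\|_0\le C\eps t^3\|f\|_0 .
\end{equation}
The bound on $e$ follows from \eqref{eq:energy}, Lemma \ref{lem:jacobi}, and the identity
\[
t\,e(t)=\ip{u'(t)}{f}-\ip{M_t[j-t]f}{f}.
\]

We differentiate this identity at $t=1$. By \eqref{eq:energy} and the equation for $u$, we have $\|u''(1)\|_{-1}\le C\eps\|f\|_0$. By Lemma \ref{lem:jacobi}, we have $\|\partial_t(M_t[j-t]f)\|_0\le C\eps\|f\|_1$. The two operators $f\mapsto u''(1)$ and $f\mapsto\partial_t(M_t[j-t]f)$ are symmetric, so \eqref{eq:interp} applies to each of them. Hence $|e'(1)|\le C\eps\|f\|_{1/2}^2$.

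Finally, $\int f_\pl\cdot(f_\pl\circ\varphi_t)\,d\mu=-\partial_t^2\int f\cdot(f\circ\varphi_t)\,d\mu$. Therefore
\[
[f_\pl,f_\pl]_U-\ip{m_U(\Lambda)f}{f}=-\int_0^1Ue''\,dt=-U(1)e'(1)+U'(1)e(1)-\int_0^1U''e\,dt .
\]
There are no boundary terms at $0$, because $e$ is smooth, $e(0)=e'(0)=0$, and $|U(t)|\le1+|\log t|$. Each term on the right is at most $C\eps\|f\|_{1/2}^2$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:perp}
We have $|f_\perp|_*\le C\|f\|_{1/2}$.
\end{lemma}

\begin{proof}
Take $P=(1-t)^2$ in \eqref{eq:swap}. By Lemmas \ref{lem:jacobi}, \ref{lem:bracket}(3), and \ref{lem:means},
\[
|f_\perp|_*^2=[f_\pl,f_\pl]_Q-[f_\perp,f_\perp]_{P(j/t-1)}\le\ip{m_Q(\Lambda)f}{f}+C\eps\|f\|_{1/2}^2+C\eps|f_\perp|_*^2 .
\]
An integration by parts gives
\[
|m_Q(\lambda)|=2\pi\lambda\Big|\int_0^1P(t)J_1(\lambda t)\frac{dt}t\Big|\le2\pi\lambda\int_0^\infty|J_1(s)|\frac{ds}s\le C\lambda .
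\]
Because $|f_\perp|_*$ is finite and $\eps$ is small, we can absorb the term $C\eps|f_\perp|_*^2$ into the left side.
\end{proof}

\begin{lemma}[Comparison with a function of the Laplacian]\label{lem:comparison}
For every profile $k$ and every $h\in L^2(M)$,
\[
\big|\ip{\cK h}{h}-\ip{\hat k(\Lambda)h}{h}\big|\le C\eps\|k\|_{C^4}\|h\|_{-3/2}^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\|k\|_{C^4}=1$ and, by density, that $h=f-\Delta f$. Then $\|h\|_{-3/2}=\|f\|_{1/2}$ and
\begin{equation}\label{eq:three}
\ip{\cK h}{h}=\ip{\cK f}{f}-2\ip{\cK f}{\Delta f}+\ip{\cK\Delta f}{\Delta f}.
\end{equation}
Let $y(t):=2\pi J_0(\lambda t)$, so that $(ty')'=-\lambda^2ty$. This gives
\begin{equation}\label{eq:bessel}
\int_0^1tPy'\,dt=\int_0^1k\,(ty')'\,dt=-\lambda^2\hat k(\lambda).
\end{equation}

We have $\ip{\cK f}{f}=[f,f]_{kj}$, and \eqref{eq:parts} gives $\ip{\cK f}{\Delta f}=[f,f_\pl]_{Pj}=-[f,f]_{(Pj)'}$. In these brackets we replace $j$ by $t$ using Lemma \ref{lem:jacobi}, and we then use the bound on $e$ from Lemma \ref{lem:means}. In view of \eqref{eq:bessel}, the result is
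\[
\ip{\cK f}{f}=\ip{\hat k(\Lambda)f}{f}+\cO(\eps\|f\|_0^2),\qquad
\ip{\cK f}{\Delta f}=-\ip{\Lambda^2\hat k(\Lambda)f}{f}+\cO(\eps\|f\|_0^2).
\]

For the last term of \eqref{eq:three}, set $U:=tP'+Q$. Equations \eqref{eq:parts} and \eqref{eq:swap} give
\begin{align*}
\ip{\cK\Delta f}{\Delta f}&=[f_\pl,f_\pl]_{P'j}+[f_\perp,f_\perp]_P\\
&=[f_\pl,f_\pl]_U+[f_\pl,f_\pl]_{P'(j-t)}-[f_\perp,f_\perp]_{P(j/t-1)} .
\end{align*}
The last two brackets are $\cO(\eps\|f\|_{1/2}^2)$ by Lemmas \ref{lem:jacobi}, \ref{lem:bracket}, and \ref{lem:perp}; here we use that $P(1)=0$. A universal multiple of $U$ satisfies the hypothesis of Lemma \ref{lem:means}, so the first bracket is $\ip{m_U(\Lambda)f}{f}+\cO(\eps\|f\|_{1/2}^2)$. Bessel's equation implies $(ty'')'=y'/t-\lambda^2ty'$. Integrating by parts and using \eqref{eq:bessel}, we find that
\[
m_U(\lambda)=-\int_0^1(tP'+Q)\,y''\,dt=\int_0^1P\Big((ty'')'-\frac{y'}t\Big)\,dt=\lambda^4\hat k(\lambda).
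\]
The three main terms in \eqref{eq:three} add up to $\ip{(1+\Lambda^2)^2\hat k(\Lambda)f}{f}=\ip{\hat k(\Lambda)h}{h}$.
\end{proof}

\begin{lemma}[Exponential weights]\label{lem:weights}
Let $k$ be a profile, and let $\psi$ be smooth with $|\nabla\psi|+|\Delta\psi|\le\beta\le1$. For every $h\in L^2(M)$,
\[
\big|\ip{e^\psi\cK(e^{-\psi}h)}{h}-\ip{\cK h}{h}\big|\le C\beta\|k\|_{C^4}\|h\|_{-3/2}^2 .
\]
\end{lemma}

\begin{proof}
The operator $e^\psi\cK e^{-\psi}$ is bounded on $L^2(M)$ by Schur's test, so we may again assume that $\|k\|_{C^4}=1$ and $h=f-\Delta f$. Then $e^{\pm\psi}h=u^\pm-\dv Y^\pm$, where
\[
u^\pm:=e^{\pm\psi}\big(1-|\nabla\psi|^2\mp\Delta\psi\big)f,\qquad Y^\pm:=e^{\pm\psi}\big(\nabla f\mp f\nabla\psi\big).
\]
We apply \eqref{eq:parts} with $(u,Y)=(u^-,Y^-)$ and $(w,Z)=(u^+,Y^+)$. In every bracket, the exponentials combine into the factor $q(v,t):=\exp(\psi(\varphi_tv)-\psi(v))$. Since
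\[
D_0q=-\psi_\pl(v)\,q,\qquad D_1q=\psi_\pl(\varphi_tv)\,q,\qquad D_0D_1q=-\psi_\pl(v)\,\psi_\pl(\varphi_tv)\,q,
\]
we have $\tn{q-1}\le C\beta$.

Now expand the brackets and subtract the same formula for $\psi=0$. The only remaining terms in which $f$ is differentiated in both entries are
\[
[f_\pl,f_\pl]_{P'j(q-1)}\qquad\text{and}\qquad[f_\perp,f_\perp]_{P(q-1)} .
\]
These are $\cO(\beta\|f\|_{1/2}^2)$ by parts (2) and (3) of Lemma \ref{lem:bracket} and by Lemma \ref{lem:perp}. In every other term, one entry is $f$ times a bounded function, and the other entry is $f_\pl$, $f_\perp$, or again $f$ times a bounded function. Each such term contains a factor of size $\cO(\beta)$, which is either $q-1$ or one of the bounded functions. We apply Lemma \ref{lem:bracket}(1) with the $L^2$ norm on an undifferentiated entry. Because $|f_\pl|_*+|f_\perp|_*\le C\|f\|_{1/2}$, these terms are also $\cO(\beta\|f\|_{1/2}^2)$.
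\end{proof}

\end{document}
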